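# The Price of Pairwise Classification in Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking algorithms are often built on a classifier of pairs, but they are judged by measures that concentrate on the top of the list. We determine how much this costs. The *price* of a ranking error is the best factor by which a learner can approach the best function of an arbitrary class, using polynomially many calls to a pairwise classification oracle. For the ordered weighted errors of Usunier, Buffoni and Gallinari (2009), we compute the price exactly for every weight vector. It is smaller than 2, and it is attained by minimizing an ordered weighted average of pairwise losses. The key step is that QuickSort turns any non-transitive classifier into a ranking without increasing any of these errors in expectation. On lists of $n$ candidates, the price is $\Theta(\log n/\log\log n)$ for average precision and $\Theta(\log^2 n/\log\log n)$ for NDCG. For these two measures, we also find the order of the price when pairs are replaced by sublists of any size up to $n^{1/3}$. Sublists of polylogarithmic size gain only a constant factor over pairs.

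## 1. Introduction

We study the learning of rankers for Information Retrieval. A query comes with a list of candidate documents, some of which are relevant, and the ranker must order them. Its error is measured by a function that is most sensitive to the first positions, such as one minus the Average Precision (AP) or one minus the Normalized Discounted Cumulated Gain (NDCG).

Two families of methods compete on this task. *Pairwise* methods train a classifier to order two candidates (Joachims, 2002; Freund et al., 2003). *Listwise* methods optimize a function of the whole list (Cao et al., 2007; Yue et al., 2007). Usunier et al. (2009) argued that the weakness of the first family comes from averaging the pairwise losses, and that pairs themselves are adequate. They replaced the mean by an Ordered Weighted Average (OWA), which gives larger weights to larger losses. Their errors later became the basis of the WARP loss (Weston et al., 2011).

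Their argument raises a precise question. Suppose that weighted pairwise classification can be solved exactly over a class of score functions. We may reweight the pairs, call the classifier repeatedly, and combine its answers in any way. How close can we come to the best function of the class for a top-heavy measure? We call the best achievable factor the *price* of the measure. Table 1 gives the answer.

*Table 1.* The price of pairwise classification on lists of $n$ candidates. The constant $\rho$ is defined in equation (3).

| Ranking error | Price |
|---|---|
| Ordered weighted, non-increasing weights | exactly $\max_N\rho(\boldsymbol\alpha^N)<2$ |
| $1-\mathrm{AP}$ | $\Theta(\log n/\log\log n)$ |
| $1-\mathrm{NDCG}$ | $\Theta(\log^2 n/\log\log n)$ |
| $1-{}$reciprocal rank, $1-{}$precision at 1 | infinite |

The upper bounds hold for every distribution and every class of finite VC dimension, and they are achieved in polynomial time given the oracle. The lower bounds are unconditional and hold against exponentially many oracle calls. The thesis of Usunier et al. is thus correct, within a factor 2, for the errors they introduced. For AP and NDCG it fails by a factor that grows with $n$.

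Larger sublists close this gap very slowly. With an oracle that optimizes arbitrary losses on $K$ candidates at a time, where $2\le K\le n^{1/3}$, the prices of AP and NDCG are respectively
$$\Theta\Big(\frac{\log n}{\log(K\log n)}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{\log^2 n}{\log(K\log n)}\Big).$$

Section 2 gives the definitions. Section 3 shows how to sort with inconsistent preferences, and section 4 derives the price of ordered weighted errors. Sections 5 and 6 prove the upper and lower bounds for AP and NDCG. Earlier work is compared with ours in section 7.

## 2. Framework

### 2.1. Notations and Definitions

An *observation* $z$ has $n$ candidates, indexed by $V=\{1..n\}$. An *example* is a pair $(z,Y)$, where the non-empty set $Y\subseteq V$ contains the relevant candidates. We write $\bar Y=V\setminus Y$, $R=|Y|$ and $N=|\bar Y|$. The indicator function is $\mathrm I$.

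A *ranking* is a bijection $\sigma:V\to\{1..n\}$, and $\sigma(j)$ is the position of $j$. The *rank* of $y\in Y$ counts the irrelevant candidates before it:
$$\mathrm{rank}_y(\sigma)=|\{j\in\bar Y:\sigma(j)<\sigma(y)\}|.$$
A score function $f$ defines a ranking $f(z)$, with ties broken by index. The *pair dimension* of a class $\mathcal F$ is the VC dimension of the classifiers $(z,i,j)\mapsto \mathrm I(f(z)\text{ puts }i\text{ before }j)$.

A *ranker* is any map $h$, possibly randomized, from observations to rankings. Examples are drawn i.i.d. from an unknown distribution. For an error function $\mathrm{err}$, we set $\mathcal E(h)=\mathbb E\,\mathrm{err}(h(z),Y)$ and $\mathrm{OPT}=\inf_{f\in\mathcal F}\mathcal E(f)$. We make the usual measurability assumptions.

### 2.2. Ranking error functions

**Definition 1** *Let $r_1\le\dots\le r_R$ be the ranks of the relevant candidates in $\sigma$. For each $N$, fix weights $\boldsymbol\alpha^N=(\alpha_1\ge\dots\ge\alpha_N\ge0)$ of sum 1, and let $\Phi(k)=\alpha_1+\dots+\alpha_k$. Let $D(t)=1/\ln(1+t)$ and $Z_R=\sum_{i\le R}D(i)$. We define*
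$$\mathrm{err}_\alpha=\frac1R\sum_{i=1}^R\Phi(r_i),\qquad 
\mathrm{err}_{\rm AP}=\frac1R\sum_{i=1}^R\frac{r_i}{i+r_i},\qquad
\mathrm{err}_{\rm NDCG}=\frac1{Z_R}\sum_{i=1}^R\big(D(i)-D(i+r_i)\big).$$

The first is the ordered weighted error of Usunier et al. (2009), and its function $\Phi$ is concave. The other two are $1-\mathrm{AP}$ and $1-\mathrm{NDCG}$. All three vanish when $N=0$, so we assume $N\ge1$ in the proofs.

The OWA operator (Yager, 1988) gives weight $\alpha_l$ to the $l$-th largest of its arguments. For $t\in[0,1]^{\bar Y}$,
$$\operatorname*{owa}_{j\in\bar Y}t_j=\max_s\sum_{j\in\bar Y}\alpha_{s(j)}t_j=\int_0^1\Phi\big(|\{j:t_j>u\}|\big)\,du,\tag{1}$$
where $s$ ranges over the bijections from $\bar Y$ to $\{1..N\}$.

A *preference matrix* $P$ has entries in $[0,1]$ with $P_{ij}+P_{ji}=1$ for $i\ne j$. We read $P_{ij}$ as the probability that $i$ precedes $j$, and we set
$$\mathrm{err}_\alpha(P,Y)=\frac1R\sum_{y\in Y}\operatorname*{owa}_{j\in\bar Y}P_{jy}.\tag{2}$$
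This function is convex in $P$. It agrees with definition 1 when $P$ is the matrix of a ranking.

### 2.3. Learning from pairs and sublists

**Definition 2** *An* oracle of order $K$ *for $\mathcal F$ receives finitely many triples $(z,I,c)$. Here $I$ is a set of at most $K$ candidates, and $c$ is a real function of the orderings of $I$. The oracle returns some $f\in\mathcal F$ that minimizes $\sum_{(z,I,c)} c(f(z)|_I)$.*

An oracle of order 2 performs empirical risk minimization for weighted binary classification of pairs.

A learner accesses the class and the distribution through three *operations*: drawing an example, calling the oracle, and evaluating a function of its choice from $\mathcal F$ on an observation. It outputs an arbitrary ranker. The operations that this ranker performs on a test observation are also counted.

**Definition 3** *Fix $n$, $K$ and an error function. Then $\mathrm{price}_K(\mathrm{err})$ is the infimum of the numbers $C$ with the following property. For every $\varepsilon>0$, some learner uses a number of operations polynomial in $d$ and outputs $h$ with*
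$$\mathbb E\,\mathcal E(h)\le C\cdot\mathrm{OPT}+\varepsilon,$$
*for every class of pair dimension at most $d$, every oracle of order $K$ for it, and every distribution.*

When $K=n$, one call minimizes the empirical error and achieves $C=1$. A price above 1 is therefore caused by the restriction to sublists, and not by a lack of data.

## 3. Sorting with Ordered Weights

The procedures of this section know neither $Y$ nor the weights. The proofs apply to any non-increasing, non-negative weights with $\alpha_1>0$, whatever their sum.

### 3.1. Non-transitive classifiers

A *tournament* $G$ is a preference matrix with entries in $\{0,1\}$. It is the output of an arbitrary pairwise classifier and may contain cycles. We say that $i$ *beats* $j$ if $G_{ij}=1$.

QuickSort draws a uniform pivot, places the candidates that beat it before it and the others after it, and recurses on both sides. We denote its output by $\mathrm{QS}(G)$.

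**Theorem 1** *For every tournament $G$, every $Y$ and all non-increasing weights,*
$$\mathbb E\,\mathrm{err}_\alpha(\mathrm{QS}(G),Y)\le\mathrm{err}_\alpha(G,Y).$$

**Proof** At each stage, QuickSort holds an ordered partition of $V$ into blocks. The *current tournament* agrees with $G$ inside each block, and lets earlier blocks beat later ones. It starts as $G$ and ends as the output ranking. We show that splitting a block $B$ does not increase its expected error.

Let $W_i$ contain $i$ and the candidates that currently beat $i$. A pivot $p\in B$ changes $W_i$ only for $i\in B\setminus\{p\}$, and it does so as follows:
$$W_i\ \mapsto\ W_i\cap W_p\quad\text{if $i$ beats $p$},\qquad\qquad W_i\ \mapsto\ W_i\cup W_p\quad\text{if $p$ beats $i$}.$$
With $M_y=W_y\cap\bar Y$, the error is $\frac1R\sum_{y\in Y}\Phi(|M_y|)$. We add up its changes over all pivots.

*Relevant pivots.* Take $y,y'\in Y\cap B$, where $y$ beats $y'$. The pivot $y'$ replaces $M_y$ by $M_y\cap M_{y'}$, and the pivot $y$ replaces $M_{y'}$ by $M_y\cup M_{y'}$. By concavity,
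$$\Phi(|M_y\cap M_{y'}|)+\Phi(|M_y\cup M_{y'}|)\le\Phi(|M_y|)+\Phi(|M_{y'}|).$$
Summing over these pairs shows that the total change due to relevant pivots is at most 0.

*Irrelevant pivots.* Fix $y\in Y\cap B$. Take $j,j'\in\bar Y\cap B$, where $j$ beats $y$ and $y$ beats $j'$. The pivot $j$ adds $j'$ to $M_y$ exactly when $j'$ beats $j$. The pivot $j'$ removes $j$ from $M_y$ under the same condition. Irrelevant pivots change $M_y$ in no other way, so the changes of $|M_y|$ sum to 0. By Jensen's inequality, the changes of $\Phi(|M_y|)$ sum to at most 0. □

Non-increasing weights are necessary for such a result. Suppose that $N=n-1$ and $\alpha_{k+1}>\alpha_k$. In a transitive tournament, reverse the comparison between the $k$-th and $(k+2)$-th candidates. Summed over the $n$ singletons $Y$, the error of this tournament is $\sum_{r<n}\Phi(r)-(\alpha_{k+1}-\alpha_k)$. For every ranking, the same sum is $\sum_{r<n}\Phi(r)$. Hence no sorting procedure can satisfy the theorem for these weights.

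### 3.2. Probabilistic preferences

For a preference matrix $P$, we define the random ranking $\mathrm{Sort}(P)$ in three steps.

1. Draw $u$ uniformly in $(0,1/2)$, and independently draw a uniform ranking $\omega$.
2. Let $i$ beat $j$ if $P_{ij}>1-u$. If $u\le P_{ij}\le1-u$, decide the pair according to $\omega$.
3. Apply QuickSort to this tournament.

Its guarantee involves the constant
$$\rho(\boldsymbol\alpha)=\max_{1\le k\le N}\ \frac{2}{k+1}\sum_{r=0}^k\frac{\Phi(r)}{\Phi(k)},\qquad 1\le\rho(\boldsymbol\alpha)\le 2-\frac2{N+1}.\tag{3}$$

**Theorem 2** *For every preference matrix $P$, every $Y$ and all non-increasing weights,*
$$\mathbb E\,\mathrm{err}_\alpha(\mathrm{Sort}(P),Y)\le\rho(\boldsymbol\alpha)\,\mathrm{err}_\alpha(P,Y).$$

**Proof** Fix $y\in Y$ and $u$. Let $a$ count the $j\in\bar Y$ with $P_{jy}>1-u$, and let $b$ count those with $P_{jy}\ge u$. Over the choice of $\omega$, the number of irrelevant candidates that beat $y$ is uniform on $\{a..b\}$. By (1), the mean of $(\Phi(a)+\Phi(b))/2$ over $u$ is $\operatorname{owa}_jP_{jy}$. By theorem 1, it is enough to prove
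$$m:=\frac1{b-a+1}\sum_{r=a}^b\Phi(r)\le\rho(\boldsymbol\alpha)\,\frac{\Phi(a)+\Phi(b)}2 .$$

For $a=0$ this follows from (3). Otherwise, put $x=\Phi(a)$, $w=\Phi(b)$ and $\Delta=bx-aw$. Concavity gives $\Phi(r)\ge rx/a$ for $r\le a$, and $\Phi(r)\le rx/a$ for $r\ge a$. Hence
$$\Delta\ge0,\qquad\sum_{r<a}\Phi(r)\ge\frac{(a-1)x}2,\qquad x\le m\le\frac{x+w}2+\frac\Delta{2a}.$$
It follows that
$$\begin{aligned}(x+w)\sum_{r=0}^b\Phi(r)-(b+1)mw&\ge(x+w)\Big((b-a+1)m+\frac{(a-1)x}2\Big)-(b+1)mw\\&=m\Delta-(a-1)x\Big(m-\frac{x+w}2\Big)\\&\ge m\Delta-\frac{x\Delta}2\ \ge\ 0 .\end{aligned}$$
Dividing by $(b+1)w$ and using (3) with $k=b$ completes the proof. □

## 4. The price of ordered weighted errors

We first give one tool for upper bounds and one for lower bounds. Both are stated for any $K$, since we reuse them for AP and NDCG.

### 4.1. Upper bounds from tests

A *test of order $K$* for $Y$ is a function $\tau$ of rankings with two properties. It is a sum of terms that each depend on the relative order of at most $K$ candidates, and it satisfies $\tau(\sigma)\le\mathrm{err}(\sigma,Y)$ for all $\sigma$.

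Given a finite family $\mathcal T_Y$ of tests that contains 0, and a distribution $Q$ over rankings, let
$$L(Q,Y)=\max_{\tau\in\mathcal T_Y}\mathbb E_{\sigma\sim Q}\,\tau(\sigma)\in[0,1].$$

**Proposition 3** *Suppose that each $\mathcal T_Y$ has at most $e^\Gamma$ tests, with values in $[-\Gamma,1]$, where $\Gamma\ge1$. With $\mathrm{poly}(d,n,\Gamma,1/\varepsilon)$ operations, a learner can find $f_1,\dots,f_T\in\mathcal F$ such that*
$$\mathbb E\,L(Q_z,Y)\le\mathrm{OPT}+\varepsilon,$$
*where $Q_z$ is uniform on $f_1(z),\dots,f_T(z)$. The expectation is over the training set and a new example.*

**Proof** We use the game-playing method of Freund and Schapire (1999). Draw $m$ examples $(z_i,Y_i)$, and run one copy of the multiplicative weights algorithm on each $\mathcal T_{Y_i}$.

At round $t$, copy $i$ proposes a convex combination $\tau_{i,t}$ of its tests. One oracle call returns an $f_t$ that minimizes $\sum_i\tau_{i,t}(f(z_i))$. Each test $\tau$ of copy $i$ then receives the gain $\tau(f_t(z_i))$. The regret bound gives
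$$L(Q_{z_i},Y_i)\le\frac1T\sum_{t=1}^T\tau_{i,t}(f_t(z_i))+O\big(\sqrt{\Gamma^3/T}\big).$$
For every $f\in\mathcal F$ and every $t$,
$$\sum_i\tau_{i,t}(f_t(z_i))\le\sum_i\tau_{i,t}(f(z_i))\le\sum_i\mathrm{err}(f(z_i),Y_i).$$
With $T=O(\Gamma^3/\varepsilon^2)$, the expected training mean of $L$ is thus at most $\mathrm{OPT}+\varepsilon/2$.

By Sauer's lemma, the $T$-tuples of $\mathcal F$ have at most $(mn^2+1)^{dT}$ behaviors on $m$ observations. By symmetrization, the expected uniform deviation between the training and true means of $L$ is $O(\sqrt{dT\ln(mn)/m})$. A polynomial $m$ makes it at most $\varepsilon/2$. □

**Computational cost** For $K=2$, all our tests are affine in the pairwise comparisons, with polynomially bounded coefficients. A linear function can be maximized over them by sorting. We may then replace multiplicative weights by the online conditional gradient algorithm (Hazan, 2016, chapter 7). It is deterministic, makes one such maximization per round, and has regret $\mathrm{poly}(n)\,T^{3/4}$. The learner then runs in polynomial time. For larger $K$, we only bound the number of operations.

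### 4.2. Lower bounds from blind pairs

A random pair $(\sigma,Y)$ is *$K$-blind* if, for every set $I$ of at most $K$ candidates, the order $\sigma|_I$ is independent of $Y$. Such a ranking may be well adapted to $Y$, although no sublist shows it.

**Proposition 4** *Let $(\sigma,Y)$ be $K$-blind. Let $u=\mathbb E\,\mathrm{err}(\sigma,Y)$ and $v=\min_\pi\mathbb E\,\mathrm{err}(\pi,Y)$, where $\pi$ ranges over fixed rankings. If $v>0$, then $\mathrm{price}_K(\mathrm{err})\ge v/u$. This remains true if the learner may use $2^{cd}$ operations, for a constant $c>0$ that depends on the pair.*

**Proof** Let $U$ be the law of $\sigma$, and let $p$ be the smallest positive probability of a value of $(\sigma,Y)$. Constants in this proof depend only on $p$ and $n$, and $d$ is large.

*The instance.* The observations are uniform on $\{1..2^{\lfloor d/4\rfloor}\}$. For each $z$, draw an independent copy $(\sigma_z,Y_z)$ of the pair, and label $z$ by $Y_z$. Independently, draw $2^d$ functions $g_i$ whose rankings $g_i(z)$ are i.i.d. with law $U$. Scores are the negated positions.

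The *null class* consists of the $g_i$, and its oracle returns the smallest minimizing index. The *planted class* is obtained by replacing $g_{i^*}$, for a uniform index $i^*$, with $f^*:z\mapsto\sigma_z$. Its oracle returns the index chosen by the null oracle whenever that index is a minimizer, and any minimizer otherwise. Both classes have pair dimension at most $d$. For the planted class, $\mathbb E\,\mathrm{OPT}\le u$.

*One call.* Fix a call, group its terms by observation, negate them and center them under $U$. The oracle then maximizes $X(f)=\sum_zX_z(f(z))$. By blindness, each $X_z$ has mean 0 both under $U$ and conditionally on $Y_z$.

Let $a_z\ge0$ be the maximum of $X_z$ on the support of $U$. On this support, $|X_z|\le a_z/p$. Renumber the observations so that $a_1\ge a_2\ge\cdots$. Put $B=\lfloor c_0d\rfloor$ and $W^2=\sum_{z>2B}a_z^2$. We claim that, for suitable constants $c_0,c_1>0$, the threshold
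$$\theta=\sum_{z\le B}a_z+c_1\sqrt{pB}\,W$$
satisfies
$$\Pr\big(X(g_1)\ge\theta\big)\ge2^{-d/4},\qquad\Pr\big(X(f^*)>\theta\mid(Y_z)_z\big)\le e^{-\Omega(d)}.\tag{4}$$

For the first inequality, split the indexes $z>B$ into $B$ groups by their residue modulo $B$. Since the $a_z$ are non-increasing, each group has $\sum a_z^2\ge W^2/B$. The sum $S$ of the $X_z(g_1(z))$ over a group has variance $s^2\ge p\sum a_z^2\ge pW^2/B$. Its terms are bounded by $sp^{-3/2}$, so $\mathbb ES^4\le(3+p^{-3})s^4$. Hölder's inequality gives
$$\mathbb E\max(S,0)=\tfrac12\mathbb E|S|\ge \frac{s}{2\sqrt{3+p^{-3}}}.$$
By the Paley–Zygmund inequality, $\Pr(S\ge c_1s)\ge c_1$ for a constant $c_1$. Also, each of the first $B$ terms equals its maximum with probability at least $p$. By independence, $\Pr(X(g_1)\ge\theta)\ge(pc_1)^B$, which is at least $2^{-d/4}$ for small $c_0$.

For the second inequality, condition on the labels. The $X_z(\sigma_z)$ are independent and centered, and each is non-positive with probability at least $p$. By Hoeffding's inequality, the following three events all hold, except with probability $e^{-\Omega(B)}$:

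- At least $pB/2$ of the first $B$ terms are non-positive, so these $B$ terms sum to at most $\sum_{z\le B}a_z-pBa_B/2$.
- The next $B$ terms sum to at most $pBa_B/2$.
- The remaining terms sum to at most $c_1\sqrt{pB}\,W$.

Adding the three bounds proves (4).

*All calls.* The sets $\{f:X(f)\ge\theta\}$ are halfspaces in dimension at most $n!\,2^{d/4}$. The $\epsilon$-net theorem (Haussler & Welzl, 1987) states that, in a family of VC dimension $\nu$, an i.i.d. sample of size $O((\nu/\eta)\ln(\nu/\eta))$ meets every set of probability at least $\eta$, except with probability $\eta$. We apply it with $\eta=2^{-d/4}$. With probability $1-o(1)$, every possible call has $\max_iX(g_i)\ge\theta$.

Run a learner with $q$ operations on both classes, using the same examples, coins and test observation. The runs coincide unless the null run evaluates or receives the index $i^*$, or makes a call with $X(f^*)>\max_iX(g_i)$. The null run is independent of $i^*$. Given the labels, it is also independent of $f^*$. By (4), the runs differ with probability at most $q2^{-d}+qe^{-\Omega(d)}+o(1)$.

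The test observation is absent from the training set except with probability $q2^{-\lfloor d/4\rfloor}$. When it is absent, its label is independent of the null prediction, whose expected error is then at least $v$. So for $q\le2^{cd}$ with $c$ small, the expected error on the planted class is at least $v-o(1)$. A guarantee with factor $C$ forces $v\le Cu+\varepsilon$ for every $\varepsilon>0$. □

### 4.3. The exact price

**Theorem 5** *For all non-increasing weights,*
$$\mathrm{price}_2(\mathrm{err}_\alpha)=\max_{1\le N<n}\rho(\boldsymbol\alpha^N).$$
*This factor is achieved in time polynomial in $d$, $n$ and $1/\varepsilon$, given the oracle.*

**Proof** For the upper bound, take the zero test and the tests
$$\tau(\sigma)=\frac1R\sum_{y\in Y}\sum_{j\in\bar Y}\alpha_{s_y(j)}\,\mathrm I(\sigma(j)<\sigma(y)),\tag{5}$$
with one bijection $s_y$ for each $y$. By (1), these are tests of order 2. Moreover $L(Q,Y)=\mathrm{err}_\alpha(P,Y)$, where $P$ holds the pairwise probabilities of $Q$. Apply proposition 3, and rank each observation with $\mathrm{Sort}(P)$. Theorem 2 gives the bound.

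For the lower bound, fix $N$ and $1\le k\le N$, and let $R=n-N$. Fix a set $A$ of $R+k$ candidates, and let $Y$ be a uniform subset of $A$ of size $R$. List $Y$ before $A\setminus Y$, reverse this list with probability $1/2$, and append the other candidates in a fixed order.

Given $Y$, each pair of $A$ appears in either order with probability $1/2$. The pair $(\sigma,Y)$ is therefore 2-blind, and $u=\Phi(k)/2$. In any fixed ranking, the number of elements of $A\setminus Y$ before a uniform $y\in Y$ is uniform on $\{0..k\}$, by symmetry. Thus $v\ge\frac1{k+1}\sum_{r\le k}\Phi(r)$, and proposition 4 concludes. □

Minimizing the OWA objective (2) over mixtures and then sorting is thus an optimal use of a pairwise classifier.

**Influence of the weights** Constant weights on the first $l$ ranks give $\rho=2-(l+1)/(N+1)$. This ranges from 1 for the mean to $2-2/(N+1)$ for the max. The weights $\alpha_j\propto1/j$ recommended by Usunier et al. give $\rho=2(H_{N+1}-1)/H_N$, where $H_N$ is the harmonic number. This is about $1.73$ for a thousand candidates.

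**Errors with infinite price** Let $n\ge3$ and let $Y$ be a uniform set of two candidates. Put one of them first and the other last, and reverse the whole list with probability $1/2$. This pair is 2-blind. It has $u=0<v$ for one minus the reciprocal rank and for one minus the precision at 1, so both prices are infinite.

## 5. Average precision and NDCG

### 5.1. Comparing the two measures

We will use several times the inequality
$$\mathrm{err}_{\rm AP}\ \ge\ \frac1{2R}\sum_{t=1}^R\frac{\min(t,r_t)}t,\tag{6}$$
which holds term by term.

**Proposition 6** *For every ranking and every $Y$,*
$$\frac{\mathrm{err}_{\rm AP}}{5\ln(1+n)}\le\mathrm{err}_{\rm NDCG}\le4\,\mathrm{err}_{\rm AP}.$$

**Proof** For $t\le R$, we have $1\le D(t)/D(R)\le1+\log_2(R/t)$. Since $\sum_{t\le R}\ln(R/t)\le R$, this gives $RD(R)\le Z_R\le\frac52RD(R)$. The left inequality follows from
$$D(i)-D(i+r_i)=D(i)D(i+r_i)\ln\frac{1+i+r_i}{1+i}\ge D(R)D(n)\frac{r_i}{2(i+r_i)}.$$

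There are as many irrelevant candidates in the first $R$ positions as relevant candidates after them. Hence
$$R\,\mathrm{err}_{\rm NDCG}\le\sum_{j\in\bar Y:\,\sigma(j)\le R}\Big(\frac{D(\sigma(j))}{D(R)}-1\Big)+\sum_{y\in Y:\,\sigma(y)>R}\Big(1-\frac{D(\sigma(y))}{D(R)}\Big).$$
A term of the first sum is at most $\frac1{\ln2}\sum_{t=\sigma(j)}^R1/t$. The first $t$ positions hold at most $\min(t,r_t)$ irrelevant candidates. By (6), the first sum is thus at most $\frac2{\ln2}R\,\mathrm{err}_{\rm AP}$.

In the second sum, the term at position $i+r_i$ is at most $1-R/(i+r_i)\le r_i/(i+r_i)$, because $tD(t)$ is increasing. Finally, $2/\ln2+1<4$. □

### 5.2. One learner for both measures

In the rest of the paper, $n\ge8$, $2\le K\le n^{1/3}$, and
$$\lambda=\frac{\ln n}{\ln(K\ln n)}\ge1.$$
All implied constants are absolute.

**Theorem 7** *We have $\mathrm{price}_K(\mathrm{err}_{\rm AP})=O(\lambda)$ and $\mathrm{price}_K(\mathrm{err}_{\rm NDCG})=O(\lambda\ln n)$. One learner achieves both bounds with $\mathrm{poly}(d,n,1/\varepsilon)$ operations. For $K=2$, it runs in polynomial time.*

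An irrelevant candidate in first position costs about $(\ln R)/R$ in AP. At position $R/2$, it costs only about $1/R$. We therefore first sort with ordered weights, and then demote the candidates that the sublists show to be often beaten.

**Proof** By proposition 6, it suffices to treat AP. We construct tests, and a random ranking $\pi_2$ computed from $Q$ alone, such that
$$\mathbb E\,\mathrm{err}_{\rm AP}(\pi_2,Y)=O(\lambda)\,L(Q,Y)\quad\text{for all $Q$ and $Y$}.\tag{7}$$
Proposition 3 then gives the theorem. We set $\delta=1/(16\lambda)$.

**Depths** Take a candidate $j$, a non-empty set $S\subseteq V\setminus\{j\}$, and an integer $1\le k<K$. If $a$ elements of $S$ precede $j$ in $\sigma$, let
$$\beta_\sigma(j,S,k)=1-(1-a/|S|)^k\le ka/|S|.$$
This is the probability that at least one of $k$ independent uniform draws from $S$ precedes $j$. It is therefore an average of functions of at most $K$ candidates. We write $\beta_Q$ for its mean under $Q$. The *depth* of $j$ is
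$$b_j=\max\Big\{\frac{\delta|S|}{8k}:\ \beta_Q(j,S,k)\ge\delta\Big\},$$
with $b_j=0$ if no pair $(S,k)$ qualifies. For $K=2$, it is computed by sorting.

**The ranking** Let $P$ hold the pairwise probabilities of $Q$.

1. Draw $\pi=\mathrm{Sort}(P)$.
2. Give $j$ the key $\max(\pi(j),b_j)$, which is at most $n$. Sort by increasing keys to obtain $\pi_1$.
3. Call a position $p$ *loose* if its occupant in $\pi_1$ has a key larger than $4p$. Shuffle uniformly each maximal run of consecutive loose positions to obtain $\pi_2$.

For every $t$ and every $j$ with $b_j>0$,
$$\Pr(\pi_2(j)\le t\mid\pi)\le8t/b_j.\tag{8}$$
Indeed, if the position of $j$ is not loose, it is at least $b_j/4$. Otherwise, $j$ lies in a run that ends at some $p<n$. Position $p+1$ is not loose, so $b_j\le4(p+1)\le8p$. The shuffle puts $j$ in the first $t$ positions with probability at most $t/p$.

**The tests** Fix $Y$ and write $L=L(Q,Y)$. We use three families.

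(i) Let $\Lambda$ be the ordered weighted error with $\Phi(r)=\min(r,R)/R$. By (6), $\Lambda\le2\,\mathrm{err}_{\rm AP}$ on rankings. We include the tests (5) for $\Lambda$, divided by 2. Theorem 2 gives
$$\mathbb E\,\Lambda(\pi,Y)\le2\Lambda(P,Y)\le4L.\tag{9}$$

(ii) For $Y'\subseteq Y$ and pairs $(S_y,k_y)$ with $k_y/|S_y|<\delta/(4R)$, we include
$$\frac1{2R}\sum_{y\in Y'}\Big(\beta_\sigma(y,S_y,k_y)-\frac\delta2\Big).$$
If $\mathrm{rank}_y(\sigma)\le R$, then $y$ has fewer than $2R$ predecessors, and its term is negative. Otherwise its term is at most 1, while $y$ contributes at least $1/(2R)$ to $\mathrm{err}_{\rm AP}$. So this function is a test.

Let $\xi$ be the fraction of relevant candidates with $b_y>R/2$. Choose these candidates for $Y'$, with the pairs that define their depths. This gives
$$\xi\le4L/\delta.\tag{10}$$

(iii) Put $k_t=\lceil4\delta R/t\rceil$ and $t_0=\lceil4\delta R/(K-1)\rceil$. Then $t_0\le R$, and $k_t<K$ for $t\ge t_0$. For sets $B_t\subseteq\bar Y$ with $|B_t|\le t$, we include
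$$\frac1{2R}\sum_{t=t_0}^R\frac1t\sum_{j\in B_t}\Big(1-\frac{\beta_\sigma(j,Y,k_t)}{2\delta}\Big).$$
If at least $t$ relevant candidates precede $j$, then $\beta_\sigma(j,Y,k_t)\ge1-e^{-4\delta}\ge2\delta$. The inner sum is therefore at most $\min(t,r_t)$, and (6) shows that this function is a test.

For $t\ge t_0$, let $A_t=\{j\in\bar Y:\beta_Q(j,Y,k_t)<\delta\}$. For $t<t_0$, let $A_t=A_{t_0}$. These sets increase with $t$. Choosing $B_t\subseteq A_t$ as large as allowed gives
$$\frac1R\sum_{t=t_0}^R\frac{\min(t,|A_t|)}t\le4L.\tag{11}$$

The three families contain $e^{\mathrm{poly}(n)}$ tests, including 0, with values at least $-4\lambda$. Proposition 3 thus applies to them.

**The first positions** We extend (11) to all $t$. Suppose that $t_0\ge2$. Then $t_0\le8\delta R/(K-1)\le R/(K\lambda)$. Let $c=\min(t_0,|A_{t_0}|)$. The terms $\min(t,|A_t|)/t$ with $t<t_0$ sum to at most $c(1+\ln n)$. Those with $t_0\le t\le R$ sum to at least $c\ln(K\lambda)$.

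Moreover, $(K\lambda)^3\ge K\ln n$. This is clear if $K\ge\ln n$. Otherwise it follows from $\lambda\ge\ln n/(2\ln\ln n)\ge\frac23\sqrt{\ln n}$. Hence $(1+\ln n)/\ln(K\lambda)=O(\lambda)$, and in all cases
$$\frac1R\sum_{t=1}^R\frac{\min(t,|A_t|)}t=O(\lambda)L.\tag{12}$$

For $t\le4\delta R$, we have $k_{\max(t,t_0)}\le k_t\le8\delta R/t$. Taking $S=Y$ in the definition of the depth gives
$$b_j\ge t/64\qquad\text{for all }t\le4\delta R\text{ and }j\in\bar Y\setminus A_t.\tag{13}$$

**Effect of the reordering** Condition on $\pi$, and write $\Lambda=\Lambda(\pi,Y)$ and $\eta=\Lambda+\xi$. If $\eta\ge1/4$, the error of $\pi_2$ is at most $4\eta$. We now assume $\eta<1/4$.

Call $y\in Y$ *good* if $b_y\le R/2$ and $\mathrm{rank}_y(\pi)\le R$. At most $\eta R$ relevant candidates are not good, and good candidates have keys at most $2R$. The definition of the keys also gives:

$(*)$ If $\pi(j)>R/2$ and $j$ precedes a good $y$ in $\pi_1$, then $j$ precedes $y$ in $\pi$.

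There are at least $\lceil R/2\rceil$ good candidates, so position $\lceil R/2\rceil$ is not loose. The set $H$ of the first $\lceil R/2\rceil$ candidates is thus the same in $\pi_1$ and $\pi_2$. A good candidate outside $H$ is not at a loose position either, so it has the same predecessors in $\pi_1$ and $\pi_2$.

Let $J$ contain the irrelevant candidates $j$ with $j\in H$ or $\pi(j)\le R/2$. Each $j\in J$ precedes at least $R/4$ relevant candidates in $\pi$. This is clear if $\pi(j)\le R/2$. Otherwise $j\in H$, so fewer than $R/2$ relevant candidates lie in $H$. More than $R/4$ good candidates then lie outside $H$, and $(*)$ applies to them.

Considering the last element of $J$ in $\pi$, we find $\Lambda\ge\min(|J|,R)/(4R)$. Since $\Lambda<1/4$,
$$|J|\le4R\Lambda.\tag{14}$$

**Bounding the error** We have $R\,\mathrm{err}_{\rm AP}(\pi_2,Y)=\sum_y\mathrm{rank}_y(\pi_2)/\pi_2(y)$. We split this sum into three parts.

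- The relevant candidates that are not good contribute at most $\eta R$.
- Suppose that an irrelevant $j\notin H$ precedes a good $y$ in $\pi_2$. Then $\pi_2(y)>R/2$. By $(*)$, either $j\in J$ or $j$ precedes $y$ in $\pi$. These pairs contribute at most $\frac2R\sum_{y\text{ good}}(|J|+\mathrm{rank}_y(\pi))\le2|J|+2R\Lambda$.
- An irrelevant $j\in H$ at position $p$ contributes at most $\sum_{t=p+1}^{p+R}1/t\le1+\sum_{t=p}^R1/t$.

Let $e_t$ count the irrelevant elements of $H$ in the first $t$ positions of $\pi_2$. Using (14), we obtain
$$R\,\mathrm{err}_{\rm AP}(\pi_2,Y)\le\eta R+14R\Lambda+\sum_{t=1}^R\frac{e_t}t .$$
Since $e_t\le|J|$, the terms with $t>4\delta R$ sum to at most $|J|/(4\delta)$. For $t\le4\delta R$, equations (13) and (8) give
$$\frac{\mathbb E[e_t\mid\pi]}t\le\frac{\min(t,|A_t|)}t+\sum_{j\in J:\ b_j\ge t/64}\frac8{b_j}.$$
Summed over $t$, the last term is at most $512|J|$. Therefore, whatever the value of $\eta$,
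$$\mathbb E[\mathrm{err}_{\rm AP}(\pi_2,Y)\mid\pi]\le O\Big(\xi+\frac\Lambda\delta\Big)+\frac1R\sum_{t=1}^R\frac{\min(t,|A_t|)}t .$$
Averaging over $\pi$ and applying (9), (10) and (12) proves (7). □

**Graded relevance** The NDCG bound also holds for non-negative gains $g_j$ that are not all zero. Let $Y_\theta=\{j:g_j>\theta\}$, and draw $\theta\ge0$ with density proportional to $Z_{|Y_\theta|}$. The graded NDCG error of any ranking equals its expected binary error on $Y_\theta$. The learner can thus replace each graded example by a random binary one.

## 6. Matching lower bounds

Small sublists cannot distinguish a candidate that is almost always first from a candidate that is never very close to the top. AP and NDCG treat these two candidates very differently.

**Theorem 8** *For all large $n$ and all $2\le K\le n^{1/3}$, we have $\mathrm{price}_K(\mathrm{err}_{\rm AP})=\Omega(\lambda)$ and $\mathrm{price}_K(\mathrm{err}_{\rm NDCG})=\Omega(\lambda\ln n)$.*

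**Proof** Let $M=n-1$, $\gamma=1/\ln^2n$ and $s=\lfloor\gamma M/(4K^2)\rfloor$. For large $n$, we have $s\ge n^{1/4}$ and $\ln(n/s)=O(\ln(K\ln n))$.

*Two laws with the same moments.* Let $q$ be a polynomial of degree less than $K$, and let $\|q\|$ be the maximum of $|q|$ on $[0,M]$. Markov's inequality for polynomials gives $|q'|\le2K^2\|q\|/M$ on this interval. So $q$ varies by at most $\gamma\|q\|/2$ over a distance $s$.

Every point of $[0,M]$ is within distance $s$ of $\{s..M\}$. Hence $\|q\|\le2\max_{a\in\{s..M\}}|q(a)|$, and
$$|q(0)-q(s)|\le\gamma\max_{a\in\{s..M\}}|q(a)|.$$
By the Hahn–Banach theorem, there is a signed measure $\mu=\mu_+-\mu_-$ on $\{s..M\}$, of total variation at most $\gamma$, such that $q(0)-q(s)=\int q\,d\mu$ for all these polynomials. Taking $q=1$ shows that $\mu_+$ and $\mu_-$ have equal mass.

Let $\nu_1$ be proportional to $\mu_-$ plus a unit mass at 0. Let $\nu_2$ be proportional to $\mu_+$ plus a unit mass at $s$. These two probability laws have the same moments of degree less than $K$. Moreover, $\nu_1(0)\ge1-\gamma$, while $\nu_2$ is supported on $\{s..M\}$.

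*The blind pair.* Fix a candidate $j_0$. Order the other $M$ candidates uniformly, and insert $j_0$ after the first $a$ of them, where $a$ is independent of this order. We mix two scenarios:

1. $Y=\{j_0\}$, and $a$ has law $\nu_1$.
2. $Y=V\setminus\{j_0\}$, and $a$ has law $\nu_2$.

Given $a$, the probability of any ordering of at most $K$ candidates is a polynomial in $a$ of degree less than $K$. Every mixture of the two scenarios is therefore $K$-blind.

*The gap.* In scenario 2, the error is a decreasing function $E(a)$. Give the two scenarios probabilities $wE(0)$ and $w$, where $w=1/(1+E(0))$. In the notation of proposition 4,
$$u\le w\big(\gamma E(0)+E(s)\big).$$
A fixed ranking that puts $j_0$ first pays $E(0)$ in scenario 2. Any other ranking pays at least $1/3$ in scenario 1, for both measures. Thus $v\ge wE(0)/3$, and the price is at least
$$\frac1{3\big(\gamma+E(s)/E(0)\big)}.$$

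For AP, $E(a)=\frac1M\sum_{i=a+1}^M\frac1{i+1}$, so $E(s)/E(0)=O(\ln(n/s)/\ln n)=O(1/\lambda)$.

For NDCG, $E(a)=(D(a+1)-D(n))/Z_M$, so
$$\frac{E(s)}{E(0)}=O\Big(\frac{\ln(n/s)}{\ln s\,\ln n}\Big)=O\Big(\frac1{\lambda\ln n}\Big).$$
Since $\gamma\le1/(\lambda\ln n)$, both bounds follow. □

## 7. Related work

The errors $\mathrm{err}_\alpha$, and the idea of optimizing them through an OWA of pairwise losses, are due to Usunier et al. (2009). They prove a margin bound, but do not compare the learned ranker with the best function of the class. Burges et al. (2006) reweight pairs according to the current ranking, also without such a guarantee. Chen et al. (2009) bound the AP and NDCG errors by sums of pairwise losses, which can exceed these errors by a factor polynomial in $n$.

Work on calibration and on regret transfer between measures (Calauzènes et al., 2012; Duchi et al., 2013; Pu et al., 2026) compares a learner with the Bayes ranking. We compare it with an arbitrary class, and our lower bounds are not tied to a surrogate loss.

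Ranking from a non-transitive classifier goes back to Cohen et al. (1999). For the mean pairwise error, Balcan et al. (2008) obtain a factor 2 by sorting by degree. The closest result to theorem 1 is that of Ailon and Mohri (2008), who obtain a factor 1 with QuickSort, building on Ailon et al. (2008). Their losses are linear in the comparisons, with weights determined by the ground truth, so they cover only linear $\Phi$. Our treatment of irrelevant pivots is essentially their counting of 3-cycles. The additional step is to see a pivot as an intersection or a union, which brings in the classical uncrossing argument of submodular optimization.

A related fact is known in single-machine scheduling, where transitivity constraints can be dropped without loss (Ambühl & Mastrolilli, 2009). Equation (1) expresses the OWA as a Lovász extension (Lovász, 1983), for which random thresholds are the standard rounding. The constants $2-2/(N+1)$ and $2-(l+1)/(N+1)$ also appear in approximation algorithms for submodular linear ordering (Iwata et al., 2012; Farhadi et al., 2021), which has a different objective.

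Proposition 3 is a standard use of repeated games. Similar reductions for the maximum of classification losses appear in robust learning (Feige et al., 2015; Montasser et al., 2020). Hiding a good function from an optimization oracle is used by Hazan and Koren (2016) for online learning and by Okoroafor (2026) for multicalibration. The lower bound of theorem 5 is in the spirit of the symmetry gap of Vondrák (2013). The split into large and small terms in proposition 4 follows Montgomery-Smith (1990). The duality between moments and polynomials in theorem 8 is the one behind approximate inclusion–exclusion (Linial & Nisan, 1990).

## 8. Conclusion

We determined what a pairwise classifier can guarantee at the top of a ranked list. For ordered weighted errors, non-transitivity costs nothing, and the OWA objective attains the best possible factor. For AP and NDCG, a growing factor is unavoidable, and we found its order for all sublist sizes up to $n^{1/3}$.

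Our rankers are randomized and combine several score functions. The lower bounds concern methods that use the class as a black box, so an algorithm that exploits the structure of a particular class may do better.
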